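\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptions}{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\supp}{supp}
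\newcommand{\minimize}[1]{\underset{#1}{\text{minimize}}~}

\begin{document}

\begin{abstract}
Structured model selection asks for a minimizer of a continuous loss plus a penalty on a discrete feature of the parameters, such as their support. Bunton and Tabuada solved this problem exactly when the loss and the penalty are submodular and, in the case of supports, the parameters are nonnegative. In this paper, we remove both the submodularity of the loss and the sign restriction. We split a convex loss into a submodular part and a convex remainder, solve one relaxation through polynomially many submodular problems, and threshold its solution. If the remainder has at most $\rho-1$ times the curvature of the submodular part, the approximation ratio for nonnegative parameters is $(1+\sqrt{\rho})/2$. The case $\rho=1$ is the exact result. We determine the optimal trade-off between loss and penalty for every $\rho$, with and without the sign restriction. More generally, we prove that the same algorithm is optimal for every class of split convex losses that is closed under duplicating features: any guarantee that it misses requires exponentially many evaluations of the penalty.
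\end{abstract}

\title[Model selection beyond submodular losses]{Optimal continuous and discrete model selection beyond submodular losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A fitted model is usually judged on two counts: how well it explains the data, and how simple it is. The first is a continuous function of the parameters, while the second often depends only on which parameters are used. Balancing the two leads to the problem:
\begin{align}
\minimize{\bx\in\X} f(\bx)+g(\eta(\bx)). \tag{P}\label{eq:P}
\end{align}
Here $f$ is a loss on a parameter set $\X$, the map $\eta:\X\to\Y$ extracts a discrete structure, and $g$ is the price of that structure. The standard example is sparse regression, in which $f(\bx)=\Vert\bD\bx-\mathbf{b}\Vert_2^2$ and $\eta(\bx)$ is the set of nonzero entries of $\bx$.

Bunton and Tabuada \cite{BT} proved that \eqref{eq:P} reduces exactly to submodular minimization on $\Y$ if $f$ is submodular, $g$ is monotone and submodular, and $\eta$ respects the lattice operations. For support penalties, the last condition confines the parameters to an orthant. When $g$ is a sum of weights, related exact results are due to Atamt\"urk and G\'omez \cite{AG}, and to Han, G\'omez and Pang \cite{HGP}, who allow both signs. All of these results need a submodular loss, and a single positive off-diagonal entry of the Hessian violates that hypothesis.

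Several weaker guarantees are available for other losses. For quadratics, \cite{BT} gives a lifting whose additive error depends on the computed solution. For support penalties, El Halabi and Jegelka \cite{EJ} obtain a cost of at most $g(\supp\bx^*)+\gamma f(\bx^*)+(1-\gamma)f(\mathbf{0})+\epsilon$, where $\bx^*$ is optimal and $\gamma\le1$ is a weak supermodularity constant. Because of the term $f(\mathbf{0})$, this does not bound the ratio to the optimal cost. For the related problem with a cardinality constraint, Axiotis and Sviridenko \cite{AS} match the optimal loss with $O(\kappa)$ times as many features, where $\kappa$ is a restricted condition number, and Lin, Mirrokni and Woodruff \cite{LMW} show conditionally that no smaller power of $\kappa$ suffices. Bounds in terms of $\kappa$, however, take no account of submodularity. A submodular loss can have an arbitrarily large condition number and still be handled exactly.

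We instead measure a loss against a convex \emph{submodular} function. This gives a parameter $\rho\ge1$ that equals one for convex submodular losses, need never exceed the ordinary condition number, and is found by a semidefinite program when the loss is quadratic. Our contributions are the following:
\begin{enumerate}[label=(\roman*)]
\item We extend the main theorem of \cite{BT} to non-submodular convex losses, with approximation ratio $(1+\sqrt\rho)/2$ and a full trade-off between loss and penalty (Theorem \ref{thm:main});
\item We attain this guarantee up to an error $\epsilon$ with a number of submodular problems that is polynomial in the dimension and in $\log(1/\epsilon)$ (Corollary \ref{cor:poly});
\item We remove the sign restriction, at the cost of a factor of two on the penalty alone (Theorem \ref{thm:signed});
\item We prove that the algorithm is optimal for every class of split convex losses closed under duplicating features, with no curvature hypothesis (Theorem \ref{thm:lower} and Corollary \ref{cor:universal}). In particular, the trade-offs in (i) and (iii) are best possible for every $\rho$ (Corollary \ref{cor:tight}).
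\end{enumerate}

Our relaxation convexifies part of the loss together with the penalty. This is the idea of the perspective relaxation when that part is separable \cite{FG,DCL}. It is used with combinatorial penalties in \cite{OB} and with M-matrices in \cite{AG}. Our rounding analysis trades support for variance, as Maurey's sampling argument does (see \cite{SSZ}), but it does so along a chain in the lattice. The lower bound uses hidden-set functions of the kind introduced by Svitkina and Fleischer \cite{SF}, and follows the principle that a gap in a relaxation can be turned into hardness \cite{Rag,Von,EVW}.

\section{Submodular Functions and Quantiles}

We order $\R^n$ entrywise, so that the join $\vee$ and the meet $\wedge$ are the entrywise maximum and minimum. A \emph{sublattice} is a subset closed under both operations, and a \emph{box} is a product of compact intervals. A function $h$ on a lattice is \emph{submodular} if:
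\begin{align*}
h(\bx)+h(\bx')\ge h(\bx\vee\bx')+h(\bx\wedge\bx')\quad\text{for all }\bx,\bx',
\end{align*}
and \emph{monotone} if it preserves the order. We write $[n]=\{1,\dots,n\}$ and $\supp\bx=\{i:\bx_i\ne0\}$.

Let $\Y$ be a second lattice, with order $\sqsubseteq$, join $\sqcup$ and meet $\sqcap$. The condition placed on $\eta$ in \cite{BT} is:
\begin{align}
\eta(\bx\vee\bx')\sqsubseteq\eta(\bx)\sqcup\eta(\bx'),\qquad \eta(\bx\wedge\bx')\sqsubseteq\eta(\bx)\sqcap\eta(\bx').\label{eq:eta}
\end{align}
It holds for $\eta=\supp$ on $\R^n_{\ge0}$. The second inequality shows that $\eta$ preserves the order. The two together show that $g\circ\eta$ is submodular whenever $g$ is monotone and submodular. The least loss permitted by a structure $\by\in\Y$ is:
\begin{align}
H(\by)=\min\{f(\bx):\bx\in\X,\ \eta(\bx)\sqsubseteq\by\}.\label{eq:H}
\end{align}

\begin{theorem}[Theorem 4.1 in \cite{BT}]\label{thm:BT}
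Let $f$ be submodular, let $g$ be monotone and submodular, let $\eta$ satisfy \eqref{eq:eta}, and suppose the minima in \eqref{eq:H} are attained. Then $g+H$ is submodular on $\Y$. If $\by^*$ minimizes $g+H$, then every point attaining $H(\by^*)$ solves \eqref{eq:P}.
\end{theorem}

Throughout, a \emph{distribution} is a probability distribution with finitely many atoms. The \emph{quantile vector} of a distribution $\nu$ on $\R^n$ is defined for $\theta\in[0,1)$ by:
\begin{align*}
\bx_\nu(\theta)_i=\max\{t:\nu(\bx_i\ge t)>\theta\}.
\end{align*}
It is a nonincreasing step function of $\theta$, with at most $nN$ values if $\nu$ has $N$ atoms. For uniform $\theta$, each of its coordinates has the same law as under $\nu$. The next lemma is a classical rearrangement inequality \cite{Lor,Bach}, which we prove in the form needed here.

\begin{lemma}\label{lem:quantile}
Let $\nu$ be a distribution on a sublattice $\X\subseteq\R^n$. Then $\bx_\nu(\theta)\in\X$ for all $\theta$, and $\int_0^1h(\bx_\nu(\theta))\,d\theta\le\E_\nu h$ for every submodular $h:\X\to\R$.
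\end{lemma}
\begin{proof}
The vector $\bx_\nu(\theta)$ is the join, over all sets $I$ of atoms with $\nu(I)>\theta$, of the meet of $I$. It therefore lies in $\X$.

The atoms generate a finite sublattice. Consider the distributions on it that have the same coordinate laws as $\nu$ and no larger expectation of $h$. They form a compact set, so one of them maximizes $\E(\mathbf{1}^T\bx)^2$. If it had incomparable atoms $\bx$ and $\bx'$, we could move a small equal mass from each of them to $\bx\vee\bx'$ and $\bx\wedge\bx'$. This keeps the coordinate laws, does not increase $\E h$, and strictly increases $\E(\mathbf{1}^T\bx)^2$. The maximizer is thus supported on a chain. Listing the chain in decreasing order along $[0,1)$ gives a nonincreasing function with the coordinate laws of $\nu$, which must equal $\bx_\nu$ almost everywhere.
\end{proof}

\section{Problem Formulation}

We keep the structural hypotheses of \cite{BT} on $g$ and $\eta$, and no longer ask that $f$ be submodular.

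\begin{assumptions}
The data of problem \eqref{eq:P} satisfy:
\begin{enumerate}
\item The set $\X\subseteq\R^n$ is a compact convex sublattice, and $f=s+r\ge0$, where $s$ and $r$ are continuous and convex and $s$ is submodular;
\item The function $g$ is nonnegative, monotone and submodular on the lattice $\Y$;
\item The map $\eta$ satisfies \eqref{eq:eta}, and the feasible sets in \eqref{eq:H} are nonempty and closed.
\end{enumerate}
\end{assumptions}

We call $(s,r)$ a \emph{splitting} of $f$. Every continuous convex loss has one, since $s=0$ is allowed, and nonnegativity can be arranged by adding a constant. A splitting is \emph{$\rho$-conditioned}, for $\rho\ge1$, if for all $\bx\le\bx'$ in $\X$ there is a number $q\ge0$ such that:
\begin{align}
t\mapsto s(\bx+t(\bx'-\bx))-qt^2\quad\text{and}\quad t\mapsto(\rho-1)qt^2-r(\bx+t(\bx'-\bx))\quad\text{are convex on }[0,1].\label{eq:curv}
\end{align}
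It is \emph{fully $\rho$-conditioned} if this holds for all pairs $\bx,\bx'\in\X$, comparable or not.

\begin{remark}
A convex submodular loss has the fully $1$-conditioned splitting $(f,0)$, with $q=0$. A $\mu$-strongly convex, $L$-smooth loss has a fully $(L/\mu)$-conditioned splitting with $s=\frac\mu2\Vert\bx\Vert_2^2$. Most importantly, adding any convex submodular function to $s$ preserves \eqref{eq:curv}, however steep or nonsmooth that function is.
\end{remark}

We track the errors in the penalty and in the loss separately. For $\alpha,\beta>0$, a point $\hat\bx\in\X$ is an \emph{$(\alpha,\beta,\epsilon)$-solution} of \eqref{eq:P} if:
\begin{align*}
f(\hat\bx)+g(\eta(\hat\bx))\le\OPT_{\alpha,\beta}+\epsilon,\qquad \OPT_{\alpha,\beta}=\inf_{\bx\in\X}\big[\beta f(\bx)+\alpha g(\eta(\bx))\big].
\end{align*}
The case $\alpha=\beta$ is an ordinary approximation ratio. We call the pair $(\alpha,\beta)$ \emph{$\rho$-admissible} if:
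\begin{align}
\alpha z+\beta\psi(z)\ge1\quad\text{for all }z\in[0,1],\qquad\text{where }\psi(z)=\frac{1-z}{1+(\rho-1)z}.\label{eq:adm}
\end{align}
Taking $z=1$ and $z=0$ shows that admissible pairs have $\alpha,\beta\ge1$. Three such pairs are:
\begin{align*}
(\rho,1),\qquad(1,\rho),\qquad\Big(\frac{1+\sqrt\rho}{2},\frac{1+\sqrt\rho}{2}\Big).
\end{align*}
The first two follow from $\psi(z)\ge1-\rho z$ and $\rho\psi(z)\ge1-z$, and the third from the identity:
\begin{align*}
\frac{1+\sqrt\rho}{2}\big(z+\psi(z)\big)-1=\frac{(\sqrt\rho-1)\big(1-(1+\sqrt\rho)z\big)^2}{2(1+(\rho-1)z)}.
\end{align*}
The right-hand side vanishes at $z=1/(1+\sqrt\rho)$, so no smaller pair with $\alpha=\beta$ is admissible.

\section{Solving a Relaxed Problem}

Without submodularity of $f$, the function $g+H$ need not be submodular. In this section, we show that a relaxation still identifies a short chain in $\Y$ on which $g+H$ is nearly minimized. We then show how to compute that chain.

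\subsection{The Relaxation and Its Rounding}

We replace the point $\bx$ by a distribution $\nu$ on $\X$. Its \emph{threshold structures} are $\by_\nu(\theta)=\eta(\bx_\nu(\theta))$, and its relaxed loss and relaxed penalty are:
\begin{align}
\Lambda(\nu)=\E_\nu s+r(\E_\nu\bx),\qquad\Gamma(\nu)=\int_0^1g(\by_\nu(\theta))\,d\theta.\label{eq:LG}
\end{align}
The relaxed problem is:
\begin{align}
\minimize{\nu}\beta\Lambda(\nu)+\alpha\Gamma(\nu).\tag{R}\label{eq:R}
\end{align}
The point mass at $\bx$ has objective $\beta f(\bx)+\alpha g(\eta(\bx))$, so the value of \eqref{eq:R} is at most $\OPT_{\alpha,\beta}$.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold with a $\rho$-conditioned splitting, and let $(\alpha,\beta)$ be $\rho$-admissible. Then every distribution $\nu$ on $\X$ satisfies:
\begin{align}
\min_{\theta\in[0,1)}(g+H)(\by_\nu(\theta))\le\beta\Lambda(\nu)+\alpha\Gamma(\nu).\label{eq:main}
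\end{align}
Moreover, suppose that $\nu$ has objective at most $\OPT_{\alpha,\beta}+\epsilon$ in \eqref{eq:R}. Let $\hat\by$ minimize $g+H$ among its threshold structures, and let $\hat\bx$ attain $H(\hat\by)$. Then $\hat\bx$ is an $(\alpha,\beta,\epsilon)$-solution of \eqref{eq:P}.
\end{theorem}

For $\rho=\alpha=\beta=1$ and $\epsilon=0$, the point $\hat\bx$ is an exact minimizer, as in Theorem \ref{thm:BT}. For $\alpha=\beta$, the minimizers of \eqref{eq:R} do not depend on the common value, so the ratio $(1+\sqrt\rho)/2$ is obtained without knowing $\rho$.

The proof rests on two lemmas. The difficulty is that $\Lambda$ charges the spread of $\nu$ only through $s$, whereas $f$ also charges it through $r$. The first lemma pulls each point of a sequence toward the mean of the later ones, and reweights the points so that the spread shrinks by exactly the factor $\rho$.

Both lemmas use the following notation. Given points $\bx^1,\dots,\bx^m\in\X$ with positive weights $w_1,\dots,w_m$ summing to one, set:
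\begin{align*}
T_k=\sum_{j\ge k}w_j,\qquad\ba^k=\frac1{T_k}\sum_{j\ge k}w_j\bx^j,\qquad U_k=\psi(1-T_k)=\frac{T_k}{\rho-(\rho-1)T_k}.
\end{align*}
Thus $T_1=U_1=1$, and we put $T_{m+1}=U_{m+1}=0$.

\begin{lemma}\label{lem:shrink}
Let Assumption 1 hold, and suppose that for each $k<m$ the pair $\ba^{k+1},\bx^k$ satisfies \eqref{eq:curv} for some $q\ge0$. Then there are points $\bv^k\in\mathrm{conv}\{\bx^k,\dots,\bx^m\}$ such that:
\begin{align}
\sum_{k=1}^m(U_k-U_{k+1})f(\bv^k)\le\sum_{k=1}^mw_ks(\bx^k)+r(\ba^1).\label{eq:shrink}
\end{align}
\end{lemma}
\begin{proof}
Put $\bv^m=\bx^m=\ba^m$. Fix $k<m$, and define:
\begin{align*}
h=1-\frac{T_{k+1}}{T_k},\qquad h'=1-\frac{U_{k+1}}{U_k},\qquad\ell(t)=\ba^{k+1}+t(\bx^k-\ba^{k+1}).
\end{align*}
The ratio $U_j/T_j=1/(\rho-(\rho-1)T_j)$ is at most one and nonincreasing in $j$. Hence $U_k\le T_k$ and $0<h\le h'<1$. We have $\ell(h)=\ba^k$, and we choose $\bv^k=\ell(h/h')$.

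For a function $\varphi$ on $[0,1]$, consider the two Jensen gaps:
\begin{align*}
J(\varphi)&=h\varphi(1)+(1-h)\varphi(0)-\varphi(h),\\
J'(\varphi)&=h'\varphi(h/h')+(1-h')\varphi(0)-\varphi(h).
\end{align*}
Both are linear in $\varphi$. If $\varphi$ is convex, then $0\le J'(\varphi)\le J(\varphi)$, where the second inequality follows from $h'\varphi(h/h')\le h\varphi(1)+(h'-h)\varphi(0)$. For $\varphi(t)=t^2$, direct computation gives:
\begin{align*}
T_kJ(t^2)=T_kh(1-h)=\frac{h^2}{1/T_{k+1}-1/T_k},\qquad
U_kJ'(t^2)=U_kh^2\,\frac{1-h'}{h'}=\frac{h^2}{1/U_{k+1}-1/U_k}.
\end{align*}
Since $1/U_j=\rho/T_j-(\rho-1)$, it follows that $\rho\,U_kJ'(t^2)=T_kJ(t^2)$.

By \eqref{eq:curv}, the functions $\sigma=s\circ\ell-qt^2$ and $\tau=(\rho-1)qt^2-r\circ\ell$ are convex, and $f\circ\ell=\sigma+\rho qt^2-\tau$. Therefore:
\begin{align*}
U_kJ'(f\circ\ell)\le U_kJ'(\sigma)+q\rho\,U_kJ'(t^2)\le T_kJ(\sigma)+qT_kJ(t^2)=T_kJ(s\circ\ell).
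\end{align*}
Written out, this inequality is:
\begin{align*}
(U_k-U_{k+1})f(\bv^k)+U_{k+1}f(\ba^{k+1})-U_kf(\ba^k)\le w_ks(\bx^k)+T_{k+1}s(\ba^{k+1})-T_ks(\ba^k).
\end{align*}
Both sides telescope when summed over $k<m$. Using $\bv^m=\bx^m=\ba^m$ and $T_m=w_m$, we obtain:
\begin{align*}
\sum_{k=1}^m(U_k-U_{k+1})f(\bv^k)-f(\ba^1)\le\sum_{k=1}^mw_ks(\bx^k)-s(\ba^1),
\end{align*}
which is \eqref{eq:shrink}.
\end{proof}

The new weights favor the early points, which will be the ones with the largest penalties. The second lemma spends the factor $\beta$ on discarding the earliest part of the mass.

\begin{lemma}\label{lem:trade}
In the setting of Lemma \ref{lem:shrink}, let $\gamma_1\ge\dots\ge\gamma_m\ge0$ and let $(\alpha,\beta)$ be $\rho$-admissible. Then:
\begin{align*}
\min_k\big[f(\bv^k)+\gamma_k\big]\le\beta\Big(\sum_{k=1}^mw_ks(\bx^k)+r(\ba^1)\Big)+\alpha\sum_{k=1}^mw_k\gamma_k.
\end{align*}
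\end{lemma}
\begin{proof}
Let $V_k=\min\{1,\beta U_k\}$ and $\pi_k=V_k-V_{k+1}$. Since $V_1=1$ and $V_{m+1}=0$, the numbers $\pi_k$ sum to one, and $0\le\pi_k\le\beta(U_k-U_{k+1})$. As $f\ge0$, the sum $\sum_k\pi_kf(\bv^k)$ is at most $\beta$ times the right-hand side of \eqref{eq:shrink}.

Condition \eqref{eq:adm} at $z=1-T_{k+1}$ gives $1-V_{k+1}\le\alpha(1-T_{k+1})$. Setting $\gamma_{m+1}=0$ and summing by parts twice, we find:
\begin{align*}
\sum_{k=1}^m\pi_k\gamma_k=\sum_{k=1}^m(1-V_{k+1})(\gamma_k-\gamma_{k+1})\le\alpha\sum_{k=1}^m(1-T_{k+1})(\gamma_k-\gamma_{k+1})=\alpha\sum_{k=1}^mw_k\gamma_k.
\end{align*}
The claim follows because the minimum is at most the $\pi$-average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bx^1\ge\dots\ge\bx^m$ be the values of $\bx_\nu$, and let $w_k$ be the length of the interval on which it equals $\bx^k$. By Lemma \ref{lem:quantile}, these points lie in $\X$ and $\sum_kw_ks(\bx^k)\le\E_\nu s$. The coordinate laws are unchanged, so $\ba^1=\E_\nu\bx$.

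Since $\ba^{k+1}\le\bx^k$, Lemma \ref{lem:shrink} applies. Its points satisfy $\bv^k\le\bx^k$, so $\eta(\bv^k)\sqsubseteq\eta(\bx^k)$ and $H(\eta(\bx^k))\le f(\bv^k)$. The numbers $\gamma_k=g(\eta(\bx^k))$ are nonnegative and nonincreasing, and $\sum_kw_k\gamma_k=\Gamma(\nu)$. Lemma \ref{lem:trade} now gives \eqref{eq:main}.

Finally, monotonicity of $g$ gives $f(\hat\bx)+g(\eta(\hat\bx))\le(g+H)(\hat\by)$, which is at most $\OPT_{\alpha,\beta}+\epsilon$ by \eqref{eq:main}.
\end{proof}

\subsection{Solving (R) in Polynomial Time}

Problem \eqref{eq:R} has infinitely many variables, but $r$ depends only on the mean of $\nu$. Pricing that mean leaves a problem with a submodular loss. The next lemma is a version of the standard recovery of primal solutions from the ellipsoid method \cite{GLS,NOR}. We prove it in Appendix \ref{apdx}.

\begin{lemma}\label{lem:ellipsoid}
Let $B\subseteq\R^d$ be a box of $\ell_1$-diameter at most $D$, and let $\Phi:B\to\R$ be convex and $L$-Lipschitz in the $\ell_1$ norm. Let $\Omega$ be a set with maps $\phi:\Omega\to B$ and $c:\Omega\to\R$, where $c$ is bounded below. Suppose that for each $\bp\in[-L,L]^d$ we can solve, to within $\epsilon/4$, the two problems:
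\begin{align}
\minimize{\omega\in\Omega}c(\omega)+\bp^T\phi(\omega),\qquad\minimize{\bu\in B}\Phi(\bu)-\bp^T\bu.\label{eq:oracles}
\end{align}
Then $O(d^2\log(2d+LD/\epsilon))$ ellipsoid steps, each solving \eqref{eq:oracles} at most once, followed by one linear program, produce a distribution $\mu$ on the computed points of $\Omega$ with:
\begin{align*}
\E_\mu c+\Phi(\E_\mu\phi)\le\inf_{\omega\in\Omega}\big[c(\omega)+\Phi(\phi(\omega))\big]+\epsilon.
\end{align*}
\end{lemma}

\begin{corollary}\label{cor:poly}
In the setting of Theorem \ref{thm:main}, let $r$ be convex and $L$-Lipschitz in $\ell_1$ on a box $B\supseteq\X$ of $\ell_1$-diameter $D$. Then an $(\alpha,\beta,\epsilon)$-solution of \eqref{eq:P} can be computed from:
\begin{align*}
N_\epsilon=O\big(n^2\log(2n+\beta LD/\epsilon)\big)
\end{align*}
instances of \eqref{eq:P} covered by Theorem \ref{thm:BT}, together with $O(nN_\epsilon)$ convex programs and evaluations of $\eta$ and $g$, and polynomially many arithmetic operations. It suffices to solve each subproblem to within $\epsilon/8$.
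\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:ellipsoid} with accuracy $\epsilon/2$ to $\Omega=\X$, $\phi(\bx)=\bx$, $c=\beta s+\alpha\,g\circ\eta$ and $\Phi=\beta r$. The first problem in \eqref{eq:oracles} is \eqref{eq:P} with the convex submodular loss $\beta s(\bx)+\bp^T\bx$ and the penalty $\alpha g$. The second is convex. We obtain a distribution $\nu$ with at most $N_\epsilon$ atoms and:
\begin{align*}
\beta\Lambda(\nu)+\alpha\,\E_\nu(g\circ\eta)\le\OPT_{\alpha,\beta}+\epsilon/2.
\end{align*}
Since $g\circ\eta$ is submodular, Lemma \ref{lem:quantile} gives $\Gamma(\nu)\le\E_\nu(g\circ\eta)$.

By Theorem \ref{thm:main}, it remains to solve \eqref{eq:H} at the at most $nN_\epsilon$ threshold structures and return the best point. These programs are convex. Indeed, if $\bx$ and $\bx'$ are feasible in \eqref{eq:H}, then so is $\bx\vee\bx'$, and hence so is every point of $\X$ below it, including the segment from $\bx$ to $\bx'$.
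\end{proof}

\section{Signed Parameters}\label{sec:signed}

In this section and the next, $\X$ is a box containing the origin, $\Y=2^{[n]}$ and $\eta=\supp$. Assumptions 1 and 2 remain in force, but \eqref{eq:eta} fails as soon as $\X$ contains a point with a negative entry. We therefore define the threshold structures from the probabilities of being nonzero:
\begin{align*}
\bz_i=\nu(\bx_i\ne0),\qquad\by_\nu(\theta)=\{i:\bz_i>\theta\}.
\end{align*}
For $\X\subseteq\R^n_{\ge0}$, this agrees with the earlier definition. We keep \eqref{eq:LG}, so that $\Gamma(\nu)=g_L(\bz)$, where $g_L(\bz)=\int_0^1g(\{i:\bz_i>\theta\})\,d\theta$ is the Lov\'asz extension of $g$. This function is convex on $[0,1]^n$ \cite{Lov}, monotone, and $g([n])$-Lipschitz in $\ell_1$.

Sort the coordinates by decreasing $\bz_i$, breaking ties by index. Let $P_k$ consist of the first $k$ of them, and define:
\begin{align*}
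W(\nu)=\min_{0\le k\le n}(g+H)(P_k).
\end{align*}
Every threshold structure is one of the sets $P_k$. The \emph{sweep algorithm} computes a distribution $\nu$ with objective at most $\OPT_{\alpha,\beta}+\epsilon$ in \eqref{eq:R}, and returns a point attaining $H(P_k)$ for the best $k$. Its output costs at most $W(\nu)$, so it is an $(\alpha,\beta,\epsilon)$-solution whenever:
\begin{align}
W(\nu)\le\beta\Lambda(\nu)+\alpha\Gamma(\nu).\label{eq:sweep}
\end{align}

\begin{theorem}\label{thm:signed}
If the splitting is fully $\rho$-conditioned and $(\alpha/2,\beta)$ is $\rho$-admissible, then \eqref{eq:sweep} holds for every distribution $\nu$ on $\X$.
\end{theorem}
\begin{proof}
We fold the quantile vector about its median. For $\theta\in(0,1)$, let:
\begin{align*}
\tilde\bx(\theta)=\tfrac12\big(\bx_\nu(\theta/2)+\bx_\nu(1-\theta/2)\big),\qquad S(\theta)=\by_\nu(\theta/2).
\end{align*}
Suppose $\bz_i<\theta/2$. The $i$-th coordinate of $\bx_\nu$ is nonincreasing, and is nonzero on a set of measure $\bz_i$. This forces:
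\begin{align*}
0\ge\bx_\nu(\theta/2)_i\ge\bx_\nu(1-\theta/2)_i\ge0.
\end{align*}
Hence $\supp\tilde\bx(\theta)\subseteq S(\theta)$ for all but finitely many $\theta$.

After removing finitely many points, split $(0,1)$ into consecutive open intervals of lengths $w_1,\dots,w_m$, on which $\tilde\bx$ and $S$ take constant values $\bx^k$ and $S_k$. Then $\supp\bx^k\subseteq S_k$ and $S_1\supseteq\dots\supseteq S_m$. Moreover, $\ba^1=\E_\nu\bx$, and convexity of $s$, Lemma \ref{lem:quantile} and $g\ge0$ give:
\begin{align*}
\sum_kw_ks(\bx^k)\le\int_0^1s(\bx_\nu(\theta))\,d\theta\le\E_\nu s,\qquad
\sum_kw_kg(S_k)=2\int_0^{1/2}g(\by_\nu(\theta))\,d\theta\le2\Gamma(\nu).
\end{align*}
Lemma \ref{lem:shrink} applies because the splitting is fully $\rho$-conditioned. Its point $\bv^k$ is supported in $S_k$, so $H(S_k)\le f(\bv^k)$. Lemma \ref{lem:trade}, with $\gamma_k=g(S_k)$ and the pair $(\alpha/2,\beta)$, completes the proof.
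\end{proof}

The relaxation also remains tractable, and this needs no curvature hypothesis.

\begin{proposition}\label{prop:signedpoly}
Let $r$ be $L$-Lipschitz in $\ell_1$, and let $\X$ have $\ell_1$-diameter $D$. The sweep algorithm can be carried out with a number of submodular set function minimizations and convex programs that is polynomial in $n$ and $\log\big(2+(\beta L+\alpha g([n]))(D+n)/\epsilon\big)$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:ellipsoid} with $B=\X\times[0,1]^n$ and:
\begin{gather*}
\Omega=\{(\bx,S):\bx\in\X,\ \supp\bx\subseteq S\subseteq[n]\},\qquad\phi(\bx,S)=(\bx,\mathbf{1}_S),\\
c(\bx,S)=\beta s(\bx),\qquad\Phi(\bu,\bu')=\beta r(\bu)+\alpha g_L(\bu').
\end{gather*}
The infimum in the lemma is $\OPT_{\alpha,\beta}$. If $\nu$ is the law of $\bx$ under the resulting $\mu$, then $\bz\le\E_\mu\mathbf{1}_S$. As $g_L$ is monotone, $\nu$ has objective at most $\OPT_{\alpha,\beta}+\epsilon$.

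The second problem in \eqref{eq:oracles} separates into a convex program involving $r$ and the minimization of $\alpha g$ minus a sum of weights. In the first problem, every index with a negative price may be placed in $S$. What remains is to minimize $\tilde s(\bx)+\sum_{i\in\supp\bx}\lambda_i$ over $\X$, where $\lambda_i\ge0$ and $\tilde s$ is $\beta s$ plus a linear function. This is the problem solved in \cite{HGP}, and we recall the argument.

For $I,I'\subseteq[n]$, let $\X(I,I')$ consist of the $\bx\in\X$ with $\bx_i\le0$ for $i\notin I$ and $\bx_i\ge0$ for $i\in I'$. This box contains the origin, and the triples $(\bx,I,I')$ with $\bx\in\X(I,I')$ form a sublattice. Taking joins and meets of minimizers therefore shows that:
\begin{align*}
(I,I')\mapsto\min_{\bx\in\X(I,I')}\tilde s(\bx)+\sum_{i\in I}\lambda_i+\sum_{i\notin I'}\lambda_i
\end{align*}
is submodular, and each of its values is a convex program. For $\bx\in\X(I,I')$, the two sums total at least $\sum_{i\in\supp\bx}\lambda_i$, with equality when $I=\{i:\bx_i>0\}$ and $I'=\{i:\bx_i\ge0\}$. Minimizing this set function thus solves the problem.
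\end{proof}

\section{Optimality of the Sweep Algorithm}

We now show that any failure of \eqref{eq:sweep} is an obstacle for every algorithm. Given a splitting $f=s+r$ on $\X$, its \emph{$N$-th replica} is the following loss on $\X^N$, split as displayed:
\begin{align*}
f_N(\bx^1,\dots,\bx^N)=\frac1N\sum_{j=1}^Ns(\bx^j)+r\Big(\frac1N\sum_{j=1}^N\bx^j\Big).
\end{align*}
In a regression with data term $r$ and regularizer $s$, this amounts to listing each feature $N$ times and rescaling. The replica again satisfies Assumption 1. Its coordinates are indexed by $[N]\times[n]$.

\subsection{General Results}

We allow an algorithm complete knowledge of the loss and unlimited computation, and count only its evaluations of the penalty.

\begin{theorem}\label{thm:lower}
Let $\alpha,\beta>0$, and suppose that \eqref{eq:sweep} fails for some splitting $f=s+r$, penalty $g$ and distribution $\nu$. Then there are constants $\epsilon_0,c_0>0$ with the following property. For every randomized algorithm that makes at most $e^{c_0N}$ evaluations, there is a nonnegative monotone submodular penalty on the subsets of $[N]\times[n]$ for which, with the loss $f_N$, the algorithm returns an $(\alpha,\beta,\epsilon_0)$-solution with probability $o(1)$ as $N\to\infty$.
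\end{theorem}
\begin{proof}
We construct two penalties. Under the first, no point costs much less than $W(\nu)$. Under the second, a hidden point realizes the relaxed value of $\nu$. We then show that the algorithm cannot tell them apart.

Write $W,\Lambda,\Gamma$ for the values at $\nu$, and relabel the coordinates so that $P_k=[k]$. With $c_k=g([k])-g([k-1])\ge0$, we have $\Gamma=g(\emptyset)+\sum_kc_k\bz_k$. Let $C=\sum_kc_k$ and $\Delta=W-\beta\Lambda-\alpha\Gamma>0$. Choose $\delta>0$ with $\delta(1+\beta+\alpha C)\le\Delta/2$. Let $R=\max_{\bx\in\X}\Vert\bx\Vert_\infty$. By uniform continuity, there is $K>0$ such that $f$ differs by at most $\delta$ between points at $\ell_1$-distance at most $R/K$.

For $S,A\subseteq[N]\times[n]$, define $|S|_k=\frac KN\,\#\{(j,i)\in S:i\ge k\}$ and:
\begin{align*}
g_0(S)&=g(\emptyset)+\sum_{k=1}^nc_k\min\{1,|S|_k\},\\
g_A(S)&=g(\emptyset)+\sum_{k=1}^nc_k\min\Big\{1,\ |S\setminus A|_k+\min\{|S\cap A|_k,\ \bz_k+\delta\}\Big\}.
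\end{align*}
Monotone submodular functions are closed under nonnegative combinations and under taking the minimum with a constant. Both penalties therefore satisfy Assumption 2.

\emph{Every point is expensive under $g_0$.} Take a point of $\X^N$ with support $S$, and let $\bar\bx\in\X$ be the mean of its $N$ blocks. Let $k$ be the largest index with $|S|_k\ge1$, or $k=0$ if there is none. Since $|S|_k$ is nonincreasing in $k$, we have $g_0(S)\ge g([k])$. Fewer than $N/K$ pairs $(j,i)\in S$ have $i>k$. Setting the coordinates $i>k$ of $\bar\bx$ to zero therefore moves it by at most $R/K$ in $\ell_1$, and keeps it in $\X$. Thus $f(\bar\bx)\ge H([k])-\delta$. By convexity of $s$, the value of $f_N$ at our point is at least $f(\bar\bx)$. We conclude that:
\begin{align}
f_N+g_0\circ\supp\ \ge\ W-\delta\qquad\text{on }\X^N.\label{eq:visible}
\end{align}

\emph{A hidden point is cheap under $g_A$.} Draw the blocks of $\xi=(\xi^1,\dots,\xi^N)$ independently from $\nu$, and let $A=\supp\xi$. Then $g_A(A)\le\Gamma+\delta C$. By the law of large numbers and continuity of $r$, we have $f_N(\xi)\le\Lambda+\delta$ with probability $1-o(1)$. On that event:
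\begin{align}
\beta f_N(\xi)+\alpha g_A(\supp\xi)\le W-\Delta+\delta(\beta+\alpha C)\le W-\delta-\Delta/2.\label{eq:hidden}
\end{align}

\emph{The penalties are indistinguishable.} Fix a set $S$. If $g_A(S)\ne g_0(S)$, then for some $k$ we have both $|S\cap A|_k>\bz_k+\delta$ and $|S\setminus A|_k<1-\bz_k-\delta$. Consequently:
\begin{align*}
|S\cap A|_k-\bz_k|S|_k=(1-\bz_k)|S\cap A|_k-\bz_k|S\setminus A|_k\ge\delta.
\end{align*}
A pair $(j,i)$ with $i\ge k$ lies in $A$ with probability $\bz_i\le\bz_k$, so $\E|S\cap A|_k\le\bz_k|S|_k$. Also, $|S\cap A|_k$ is a sum of $N$ independent variables with values in $[0,Kn/N]$, one for each block. With $c_0=\delta^2/(Kn)^2$, Hoeffding's inequality \cite{Hoe} and a union bound over $k$ give:
\begin{align*}
\Pr[g_A(S)\ne g_0(S)]\le ne^{-2c_0N}.
\end{align*}

Now fix the random choices of the algorithm and run it on $g_0$. Its queries and the support of its output form a list of at most $e^{c_0N}+1$ sets, which does not depend on $A$. With probability at least $1-n(e^{c_0N}+1)e^{-2c_0N}=1-o(1)$, the two penalties agree on the whole list. The algorithm then returns the same point on $g_A$, and by \eqref{eq:visible} that point costs at least $W-\delta$. If \eqref{eq:hidden} also holds, the point is not an $(\alpha,\beta,\epsilon_0)$-solution for $\epsilon_0=\Delta/4$. The success probability averaged over $A$ is thus $o(1)$, and so it is $o(1)$ for some fixed $A$.
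\end{proof}

\begin{corollary}\label{cor:universal}
Let $\mathcal{C}$ be any class of Lipschitz splittings on boxes containing the origin, and suppose $\mathcal{C}$ contains the replicas of its members. For all $\alpha,\beta>0$, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item The sweep algorithm returns an $(\alpha,\beta,\epsilon)$-solution for every member of $\mathcal{C}$, every penalty satisfying Assumption 2, and every $\epsilon>0$;
\item For some fixed $\epsilon_0>0$, every randomized algorithm that finds $(\alpha,\beta,\epsilon_0)$-solutions on $\mathcal{C}$ with constant probability needs a number of penalty evaluations exponential in the dimension.
\end{enumerate}
\end{corollary}
\begin{proof}
If \eqref{eq:sweep} holds for all members, penalties and distributions, then (a) holds. Otherwise, Theorem \ref{thm:lower} gives (b) on the replicas of a single member.
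\end{proof}

\subsection{Sharpness of the Trade-off}

Theorem \ref{thm:lower} reduces lower bounds to examples, and for $\rho$-conditioned splittings one or two variables are enough.

\begin{corollary}\label{cor:tight}
Fix $\rho\ge1$ and $\alpha,\beta>0$. Finding $(\alpha,\beta,\epsilon_0)$-solutions, for some fixed $\epsilon_0>0$, requires exponentially many penalty evaluations for quadratic losses with fully $\rho$-conditioned splittings in each of these cases:
\begin{enumerate}[label=(\alph*)]
\item The parameters are nonnegative, and $(\alpha,\beta)$ is not $\rho$-admissible;
\item The parameters are signed, and $(\alpha/2,\beta)$ is not $\rho$-admissible.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\X=[0,\rho]$, $g(S)=\min\{1,|S|\}$ and:
\begin{align*}
s(x)=x^2/\rho,\qquad r(x)=(1-1/\rho)x^2-2x+1,\qquad f(x)=(x-1)^2.
\end{align*}
Given $z\in[0,1]$, let $t=\rho/(1+(\rho-1)z)\in[1,\rho]$. Let $\nu$ put mass $z$ at $t$ and mass $1-z$ at $0$. Then $W(\nu)=1$, $\Gamma(\nu)=z$ and:
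\begin{align*}
\Lambda(\nu)=\frac{z(1+(\rho-1)z)}{\rho}\,t^2-2zt+1=1-zt=\psi(z).
\end{align*}
Hence \eqref{eq:sweep} fails at any $z$ that violates \eqref{eq:adm}, and Theorem \ref{thm:lower} applies.

For (b), take $\X=[-\rho,\rho]^2$ and the same formula for $g$, and evaluate $s$ and $r$ at $\bx_1-\bx_2$. The function $(\bx_1-\bx_2)^2/\rho$ is convex and submodular. Let $\nu$ put mass $z/2$ at each of $(t,0)$ and $(0,-t)$, and the rest at the origin. Again $W(\nu)=1$ and $\Lambda(\nu)=\psi(z)$, but now $\Gamma(\nu)=z/2$. Thus \eqref{eq:sweep} fails at any $z$ with $\alpha z/2+\beta\psi(z)<1$.

In both cases, the square of a mean is at most the mean of the squares. The quadratic part of the remainder of a replica is therefore at most $\rho-1$ times its submodular part, so the replicas are fully $\rho$-conditioned.
\end{proof}

The regions in Theorems \ref{thm:main} and \ref{thm:signed} therefore cannot be enlarged. For nonnegative parameters, the optimal ratio is exactly $(1+\sqrt\rho)/2$, and exact minimization is possible for no $\rho>1$ with subexponentially many evaluations. For signed parameters, the optimal ratio is the reciprocal of $\min_{z\in[0,1]}[z/2+\psi(z)]$. Since $\psi'(z)=-\rho/(1+(\rho-1)z)^2$, this ratio equals $2$ for $\rho\le2$ and $(\rho-1)/(\sqrt{2\rho}-3/2)$ for $\rho\ge2$.

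\section{Examples}

We close by bounding $\rho$ for two families of losses. Both are strongly convex, so with a support penalty an unbounded domain can be replaced by a box containing $\{\bx:f(\bx)\le f(\mathbf{0})\}$ without changing $\OPT_{\alpha,\beta}$.

\subsection{Quadratic Losses}

Let $f\ge0$ have quadratic part $\bx^T\bQ\bx$ with $\bQ$ positive definite, and consider the semidefinite program:
\begin{align*}
\frac1{\rho(\bQ)}=\max\big\{t\ :\ t\bQ\preceq\bM\preceq\bQ,\quad\bM_{ij}=\bM_{ji}\le0\text{ for all }i\ne j\big\}.
\end{align*}
For any feasible pair with $t>0$, the choice $s(\bx)=\bx^T\bM\bx$ gives a fully $(1/t)$-conditioned splitting, with $q=(\bx'-\bx)^T\bM(\bx'-\bx)$ in \eqref{eq:curv}. We have $\rho(\bQ)=1$ exactly when $f$ is submodular. Every positive definite quadratic thus has a guarantee that can be computed before the problem is solved, and that does not depend on the linear term or on the penalty.

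The lifting in \cite{BT} starts from $\bQ=\bQ^-+\bQ^+$, where $\bQ^+$ holds the positive off-diagonal entries. If $-\delta\bQ^-\preceq\bQ^+\preceq\delta\bQ^-$ for some $0<\delta<1$, then $\bM=(1-\delta)\bQ^-$ shows that $\rho(\bQ)\le(1+\delta)/(1-\delta)$. For nonnegative parameters, our ratio is then $1+\delta/2+O(\delta^2)$, whatever the condition number of $\bQ$.

\subsection{Regression with Smoothing}

For a signal that is observed indirectly and varies slowly over a graph with edge set $E$, a common loss is:
\begin{align*}
f(\bx)=\Vert\bD\bx-\mathbf{b}\Vert_2^2+\mu\Vert\bx\Vert_2^2+\sum_{(i,j)\in E}\varphi_{ij}(\bx_i-\bx_j),
\end{align*}
with $\mu>0$ and convex functions $\varphi_{ij}\ge0$. A convex function of a difference is submodular, so we may take the last two terms as $s$. This gives $\rho=1+\Vert\bD\Vert_2^2/\mu$ for every graph and every choice of the $\varphi_{ij}$. With total variation smoothing, the loss is nonsmooth and in general not submodular. It then has no finite condition number and falls outside Theorem \ref{thm:BT}, while our guarantee is unchanged.

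\section{Conclusions}

The exact theorem of Bunton and Tabuada is, for convex losses, the endpoint of a family of sharp approximation results. One relaxation, solved through submodular subproblems and rounded by thresholding, attains the best possible trade-off between loss and penalty for every $\rho$, for nonnegative and for signed parameters. It remains optimal on every class of splittings closed under replication.

Our results have two limits. The lower bounds treat the penalty as an oracle, so a particular explicit penalty may admit better algorithms. Also, condition \eqref{eq:curv} is imposed on the whole domain, and we have not treated curvature bounds that hold only in sparse directions.

\appendix
\section{Recovering a Distribution from the Ellipsoid Method}\label{apdx}

We use one fact about the ellipsoid method \cite{GLS}. Any half of an ellipsoid in $\R^d$, cut through its center, lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(2d+2)}$ times the original volume.

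\begin{proof}[Proof of Lemma \ref{lem:ellipsoid}]
We may assume $L,D>0$. Let $v^*$ be the infimum in the statement, let $P=[-L,L]^d$, and let $\lambda=\min\{1,\epsilon/(4LD)\}$. Start from the ball of radius $L\sqrt d$ about the origin. If the current center lies outside $P$, keep a half-space through it that contains $P$.

If the center $\bp^t$ lies in $P$, solve \eqref{eq:oracles} at $\bp^t$ to obtain $\omega^t$ and $\bu^t$, and define:
\begin{align*}
\be^t=\phi(\omega^t)-\bu^t,\qquad\ell_t(\bp)=c(\omega^t)+\Phi(\bu^t)+\bp^T\be^t.
\end{align*}
Comparing $(\omega^t,\bu^t)$ with the pairs $(\omega,\phi(\omega))$ shows that $\ell_t(\bp^t)\le v^*+\epsilon/2$. If $\be^t=\mathbf{0}$, return the point mass at $\omega^t$. Otherwise, keep the half-space $(\bp-\bp^t)^T\be^t\ge0$. Every point discarded at this step satisfies $\ell_t(\bp)\le v^*+\epsilon/2$.

After $O(d^2\log(2d+LD/\epsilon))$ steps, the ellipsoid has volume less than $\lambda^d\,\mathrm{vol}(P)$. For any $\bp\in P$, the set $(1-\lambda)\bp+\lambda P\subseteq P$ then contains a point $\bp'$ outside the ellipsoid. That point was discarded at some step $t$ of the second kind. Since $\Vert\bp-\bp'\Vert_\infty\le2\lambda L$ and $\Vert\be^t\Vert_1\le D$, we get $\ell_t(\bp)\le v^*+\epsilon$. Hence $\max_{\bp\in P}\min_t\ell_t(\bp)\le v^*+\epsilon$.

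By linear programming duality, we can compute probability weights $\mu_t$ with:
\begin{align*}
v^*+\epsilon\ge\max_{\bp\in P}\sum_t\mu_t\ell_t(\bp)=\sum_t\mu_tc(\omega^t)+\sum_t\mu_t\Phi(\bu^t)+L\Big\Vert\sum_t\mu_t\phi(\omega^t)-\sum_t\mu_t\bu^t\Big\Vert_1.
\end{align*}
As $\Phi$ is convex and $L$-Lipschitz, the last two terms add up to at least $\Phi\big(\sum_t\mu_t\phi(\omega^t)\big)$. The distribution with mass $\mu_t$ at $\omega^t$ therefore has the required property.
\end{proof}

\end{document}
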